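# Dimension-Free Wasserstein Bounds for Domain Adaptation with a Near-Optimal Noise Layer

Claude

*Autonomous unpublished manuscript*

**Abstract**

Deep domain adaptation rests on bounds that split the source–target risk gap into a label shift and a Wasserstein data shift. Le et al. (2021) state such a bound with no regularity assumption on the labels. We show that it fails as stated, and we determine how far an additive noise layer can restore it. If the features receive Gaussian noise whose *variance is random*, a bound of the same form holds for every hypothesis, every labeling mechanism and every bounded loss. Its constants depend on neither the dimension nor the number of classes. At noise level $\sigma$, a coefficient $\lambda$ on the Wasserstein distance leaves a remainder $e^{-\sigma\lambda/4}$. We then prove that no additive noise of the same level achieves a remainder below $\exp(-\sigma\lambda\,\mathrm{polylog}(\sigma\lambda))$ in all dimensions. Hence the best dimension-free price of a normalized data shift $\delta$ is $\delta\log^{1+o(1)}(1/\delta)$.

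## 1. Introduction

Domain adaptation (DA) methods bring source and target features close together, often in Wasserstein distance, so that a source classifier can be reused. Le et al. (2021) formalize this with a transformation $T$ from the target domain to the source domain. Their Theorem 1 bounds the risk gap by a label shift plus a total variation distance. Their stronger Theorem 3 replaces total variation by $\lambda$ times a Wasserstein distance, up to a remainder $\phi(\lambda)$ that measures the regularity of the hypothesis.

The second statement is attractive because it assumes nothing about the labeling mechanism. For the same reason it is false: a short move can carry all the mass across a class boundary. If labels are arbitrary, some regularity must come from the feature distributions. The architecture of Le et al. suggests a source of it, since each of their generators ends with a layer of Gaussian noise. We therefore ask which noise layer gives the best bound.

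We answer this question up to a polylogarithmic factor in $\lambda$. Drawing the noise variance at random gives an explicit, dimension-free bound with an exponentially small remainder (Theorem 2). No additive noise, whether isotropic or not, does substantially better (Theorem 4).

**Related work.** Following Ben-David et al. (2010), Wasserstein bounds for DA were developed by Redko et al. (2017), Courty et al. (2017) and Shen et al. (2018). They require regular hypotheses and contain a joint-error term. The closest recent bounds are those of Koç et al. (2025) and Chen & Xia (2025; 2026). They allow general labels, but compare labels at the two ends of a transport plan. That term can be large even when the two labeling mechanisms coincide.

Polyanskiy & Wu (2016) and Kumar et al. (2022) handle arbitrary functions of a noisy input, using the Wasserstein distance *before* the noise. The data shift of Le et al. is the distance between the laws that the classifier sees. In our setting this is the distance *after* the noise, which is never larger and can be far smaller.

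Direct comparisons of total variation with weaker metrics are also known. Meckes & Meckes (2014) obtain the order $\sqrt{dW}$ for isotropic log-concave laws in $\mathbb R^d$ at Wasserstein distance $W$. Chae & Walker (2020) and Bally et al. (2020) obtain powers of $W$ approaching one, with constants that depend on Sobolev-type norms. These results give neither a nearly linear bound uniform in $d$ nor a lower bound over all noise laws.

Our proofs borrow several ideas:

- Smoothing by sums of uniform variables is classical (Hörmander, 1983, §1.3).
- Our recursion is modeled on the recursive majorities of Mossel & O'Donnell (2003).
- We adapt the pseudoentropy argument of Vadhan & Zheng (2012). Yu & Zadik (2026) use instability of Bayes estimation to rule out stable estimators, in a related spirit.
- We use soft covering (Wyner, 1975; Han & Verdú, 1993) and random projections (Diaconis & Freedman, 1984; Dümbgen & Del Conte-Zerial, 2013).

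## 2. Main Theoretical Results

### 2.1. Theoretical setting

The source space is Euclidean $\mathbb R^d$, which may be a latent space, and the target space $\mathcal X^t$ is arbitrary. The domains have data distributions $\mathbb P^s,\mathbb P^t$ and supervisors $p^s(y\mid z)$, $p^t(y\mid x)$ on the labels $\{1,\dots,C\}$. A map $T:\mathcal X^t\to\mathbb R^d$ induces the law $\mathbb P^\#=T_\#\mathbb P^t$. It turns a hypothesis $h^s$, with values in the probability simplex, into $h^t=h^s\circ T$. For a loss $0\le\ell\le M$, the risk gap is
$$\Delta R=|R^t(h^t)-R^s(h^s)|,$$
where $R^s,R^t$ are the expected losses. All maps are measurable, and all laws on $\mathbb R^d$ have finite first moment.

Let $p^\#(\cdot\mid z)$ be the law of the target label given $T(x)=z$. The *label shift* is
$$\mathrm{LS}=\mathbb E_{\mathbb P^\#}\|p^\#(\cdot\mid z)-p^s(\cdot\mid z)\|_1\le \mathbb E_{\mathbb P^t}\|p^t(\cdot\mid x)-p^s(\cdot\mid T(x))\|_1 .$$
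The right side, denoted $\mathbb E\|\Delta p\|_1$, is the label shift of Le et al., and the inequality is Jensen's. The *data shift* is $W(\mathbb P^s,\mathbb P^\#)$, where $W$ is the Wasserstein distance of order one. Since $W\le W_p$, our upper bounds hold for every order $p\ge1$.

The domains *pass through the noise layer* $\kappa$ if
$$\mathbb P^s=\mu*\kappa,\qquad \mathbb P^\#=\nu*\kappa$$
for some laws $\mu,\nu$. This holds when both encoders end by adding an independent $\xi\sim\kappa$, regarded as part of the example. The layer has *level at most* $\sigma$ if $\mathbb E|\xi|^2\le\sigma^2d$.

### 2.2. Gap between target and source domains

Theorem 3 of Le et al. asserts that, for all $\lambda>0$,
$$\Delta R\le M\big(\mathbb E\|\Delta p\|_1+2\phi(\lambda)\big)+kC\lambda\,W_p(\mathbb P^s,\mathbb P^\#).\tag{1}$$
Here $\ell$ is $k$-Lipschitz, and $\phi$ is a decreasing function that bounds the probability of $\|h^s(z)-h^s(z')\|>\lambda|z-z'|$ under an optimal plan.

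**Proposition 1.** *Inequality (1) fails for every $p\ge1$, even with $d=1$, two classes, zero label shift and a constant hypothesis.*

To restore it, take summable weights $a_j\ge0$, independent variables $U_j$ uniform on $[0,2]$, and an independent $Z\sim\mathcal N(0,I_d)$. Let $\kappa_a$ be the law of
$$\xi=\sqrt\tau\,Z,\qquad \tau=\sum_j a_jU_j .$$
Its level is $(\sum_ja_j)^{1/2}$.

**Theorem 2.** *Suppose that the domains pass through $\kappa_a$, and put $\delta=W(\mathbb P^s,\mathbb P^\#)/\sigma$. Both layers below have level at most $\sigma$, and both bounds hold for all dimensions, hypotheses and supervisors.*

*i) If $a_1=\dots=a_n=\sigma^2/n$ and the other weights vanish, then*
$$\Delta R\le M\Big(\tfrac12\mathrm{LS}+e^{-n}+4n\,\delta\Big).$$

*ii) If $a_j=\sigma^2/(4j\log^2(j+1))$ for all $j\ge1$, then simultaneously for all integers $n\ge1$,*
$$\Delta R\le M\Big(\tfrac12\mathrm{LS}+e^{-n}+5n\log(n+1)\,\delta\Big).$$

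*Remark 3.* We compare this with (1).

- The Lipschitz assumption on the loss, the transferability assumption on the hypothesis, and the factor $C$ all disappear. The noise layer takes their place.
- The remainder is universal. In part i), the coefficient $\lambda=4n/\sigma$ on $W$ comes with the remainder $e^{-\sigma\lambda/4}$.
- The noiseless laws $\mu,\nu$ may be discrete, singular or unbounded. Any further independent noise can be absorbed into them.

### 2.3. Limits of additive noise

One might hope that a better noise law gives a Gaussian remainder $e^{-c\sigma^2\lambda^2}$, or no remainder at all. The next theorem excludes this.

**Theorem 4.** *There is an absolute constant $K_0$ with the following property. Let $\sigma\lambda\ge K_0$, and let $d$ be sufficiently large in terms of $\sigma\lambda$ alone. For every noise layer $\kappa$ on $\mathbb R^d$ of level at most $\sigma$, there is a binary problem passing through $\kappa$, with $M=1$ and $\mathrm{LS}=0$, such that*
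$$\Delta R>\exp\!\big(-\sigma\lambda\log^{K_0}(\sigma\lambda)\big)+\lambda\,W(\mathbb P^s,\mathbb P^\#).$$
*One may take either the hypothesis or the supervisor to be constant.*

The two theorems identify the optimal power of the logarithm. Call $\alpha>0$ *admissible* if there are a constant $K$ and layers $\kappa_d$ on $\mathbb R^d$ of level at most $\sigma$ such that
$$\Delta R\le M\Big(\tfrac12\mathrm{LS}+K\delta\log^\alpha(e+1/\delta)\Big)$$
for all $d$ and all problems passing through $\kappa_d$ with $\delta>0$.

**Corollary 5.** *Every $\alpha>1$ is admissible, using the layer of Theorem 2 ii). No $\alpha<1$ is admissible.*

*Remark 6.* Theorem 4 needs large dimension. For $d=1$, take a density proportional to $(\sin(bx)/x)^4$ with variance $\sigma^2$. Its Fourier transform has compact support, so $\kappa=\chi*\kappa$ for some Schwartz function $\chi$. This gives $\mathrm{TV}\le\frac12\|\chi'\|_1W$ with no remainder.

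## 3. The Random-Variance Layer

The layer of Theorem 2 i) is applied to each example separately, in both domains.

1. Draw $\tau$ as $\sigma^2$ times the average of $n$ uniform variables on $[0,2]$.
2. Add $\sqrt\tau Z$ to the feature vector, using the same $\tau$ in every coordinate.
3. Use the noisy vector both for classification and for measuring the data shift.

Random noise levels also appear in Diffusion-GAN (Wang et al., 2023), where the discriminator is told the level. Here $\tau$ is discarded. Our guarantees concern population risks with the layer active, and we report no experiments.

## 4. Conclusion

With a random-variance noise layer, the Wasserstein data shift controls the risk gap for arbitrary hypotheses and labels, uniformly in the dimension and the number of classes. The resulting power of the logarithm is optimal among all additive layers. Three points remain open: the endpoint $\alpha=1$, an explicit dimension threshold in Theorem 4, and optimality for $W_p$ with $p>1$.

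---

# Supplementary Material

## A. Related Background

Write $\gamma_r=\mathcal N(0,rI)$ in the dimension given by the context. For a signed measure $f$, let $\|f\|$ be its total variation norm, so that $\mathrm{TV}(P,Q)=\frac12\|P-Q\|$. If $f$ has mass zero and finite first moment, let
$$\|f\|_W=\sup\Big\{\int g\,df:\ g\text{ is 1-Lipschitz}\Big\}.$$
Kantorovich duality gives $W(P,Q)=\|P-Q\|_W$. From the definitions,
$$\|f\otimes v\|=\|f\|\,\|v\|,\qquad \|f\otimes v\|_W\le\|f\|_W\|v\|,\qquad \|f*v\|_W\le\|f\|_W\|v\|.\tag{2}$$
Neither norm increases under convolution with a probability measure. If $|g|\le1$, then $g*\gamma_r$ is $\sqrt{2/(\pi r)}$-Lipschitz, so
$$\|f*\gamma_r\|\le\sqrt{2/(\pi r)}\,\|f\|_W.\tag{3}$$

Let $Z,Z'$ be jointly Gaussian standard vectors with cross-covariance $(1-\eta)I$, where $0<\eta<1$. The Hermite expansion, together with $\eta\le1-(1-\eta)^j\le j\eta$ for $j\ge1$, gives
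$$2\eta\operatorname{Var}g(Z)\le\mathbb E\big(g(Z)-g(Z')\big)^2\le2\eta\,\mathbb E|\nabla g(Z)|^2\tag{4}$$
for Lipschitz $g$.

We also use Bernstein's inequality: a real polynomial of degree at most $N$ that is bounded by $B$ on $[-a,a]$ has derivative at most $NB/a$ in absolute value at $0$.

## B. Theoretical Results

### B.1. Gap between target and source domains

**Proof of Proposition 1.** Let $T$ be the identity. Let $\mathbb P^s$ be uniform on $[-0.1,0]$ and $\mathbb P^t$ uniform on $[0,0.1]$. In both domains assign label 1 to $z\le0$ and label 2 to $z>0$. Take $h^s\equiv(1,0)$ and $\ell(y,\pi)=1-\pi_y$.

Then $M=k=1$, $C=2$, $\Delta p=0$, $W_p=0.1$ and $\Delta R=1$. A constant hypothesis satisfies the transferability condition with $\phi(\lambda)=1/(1+e^\lambda)$. At $\lambda=2$, the right side of (1) is below $0.64$. ∎

The published proof fails where an integral over $\{p^\#\ge p^s\}$ is rewritten through the transport plan. The indicator of that set can differ at the two ends of a coupled pair.

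**Proof of Theorem 2.** The function $z\mapsto\sum_y\ell(y,h^s(z))p^s(y\mid z)$ takes values in $[0,M]$. Its integral under $\mathbb P^s$ is $R^s(h^s)$. Its integral under $\mathbb P^\#$ is within $\frac M2\mathrm{LS}$ of $R^t(h^t)$. Hence
$$\Delta R\le M\big(\tfrac12\mathrm{LS}+\mathrm{TV}(\mathbb P^s,\mathbb P^\#)\big).\tag{5}$$

Choose a set $A$ with $\mathbb P^s(A)-\mathbb P^\#(A)=\mathrm{TV}(\mathbb P^s,\mathbb P^\#)$. For $r\ge0$ put
$$\Psi(r)=\big((\mu-\nu)*\gamma_r\big)(A),\qquad F(r)=\mathbb E\Psi(r+\tau)=\big((\mathbb P^s-\mathbb P^\#)*\gamma_r\big)(A).$$
Then $|\Psi|\le1$, and $F(0)$ is the total variation distance. Writing $W=W(\mathbb P^s,\mathbb P^\#)$, inequality (3) gives
$$|F(r)|\le W/\sqrt{2\pi r}\qquad(r>0).\tag{6}$$

Averaging a bounded function $\Phi$ over $[r,r+2a]$ produces a Lipschitz function whose derivative is $(\Phi(r+2a)-\Phi(r))/(2a)$ almost everywhere. These averages commute with each other and with translations. Applying this to the first $n$ summands of $\tau$ shows that $F^{(n-1)}$ exists on $[0,\infty)$ and is Lipschitz with constant $1/(a_1\cdots a_n)$.

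Let $Q$ be the Taylor polynomial of $F$ at $0$ of degree $n-1$. For any $h>0$,
$$|F-Q|\le\epsilon:=\frac{h^n}{n!\,a_1\cdots a_n}\quad\text{on }[0,h].$$
By (6), the polynomial $xQ(x^2)$ is bounded by $W/\sqrt{2\pi}+\epsilon\sqrt h$ on $[-\sqrt h,\sqrt h]$. Its degree is at most $2n-1$, and its derivative at $0$ is $F(0)$. Bernstein's inequality yields
$$\mathrm{TV}(\mathbb P^s,\mathbb P^\#)\le(2n-1)\Big(\frac W{\sqrt{2\pi h}}+\epsilon\Big).$$

In case i), take $h=\sigma^2e^{-3}$ and use $n!\ge(n/e)^n$. In case ii), take $h=\sigma^2/(4e^2\log^2(n+1))$. Both choices give $\epsilon\le e^{-2n}$, so $(2n-1)\epsilon\le e^{-n}$. The stated coefficients follow from $2e^{3/2}/\sqrt{2\pi}<4$ and $4e/\sqrt{2\pi}<5$.

Finally, the level in case ii) is at most $\sigma$ because $\sum_j1/(j\log^2(j+1))<4$. Indeed, the first three terms sum to less than $2.7$, and the rest to less than $1/\log3$. ∎

### B.2. An auxiliary construction

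The lower bound needs a signed measure that has small Wasserstein norm and large total variation throughout a window of variances.

**Lemma 7.** *There is an absolute constant $K_1\ge3$ such that, whenever $h>0$ and $H/h\ge K_1$, some Euclidean space carries a finitely supported signed measure $u$ of mass zero with*
$$\|u\|\le1,\qquad \|u\|_W\le H^{3/2}/h,$$
$$\|u*\gamma_H\|\ge\tfrac12,\qquad\|u*\gamma_{H-h}\|_W\le\sqrt h\,\log^{K_1}(H/h).$$

We first prove two lemmas about channels. A *channel* in dimension $d$ is a pair of laws $\mu_\pm$ on $\{-1,1\}^d$. Put $P_\pm=\mu_\pm*\gamma_1$ and $P=(P_++P_-)/2$, and write $P_\pm=(1\pm m)P$. We always require $|m|\le\frac12$.

Fix $\eta\in(0,1)$. Let $B$ be a uniform sign, let $X\sim\mu_B$, and set $Y=X+Z$, $Y'=X+Z'$, with $(Z,Z')$ as in (4) and independent of $(B,X)$. The *sensitivity* of the channel is
$$D=\mathbb E\big(m(Y)-m(Y')\big)^2\le1.$$

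For a code $\mathcal C=(c_1,\dots,c_N)$ of words in $\{-1,1\}^L$, define
$$\mu_{\mathcal C}=\frac1N\sum_j\bigotimes_{i=1}^L\mu_{c_{ji}},\qquad \bar\mu=\Big(\frac{\mu_++\mu_-}2\Big)^{\otimes L}.$$
The density of $\mu_{\mathcal C}*\gamma_1$ with respect to $\bar\mu*\gamma_1=P^{\otimes L}$ is
$$\Lambda(y)=\frac1N\sum_j\prod_i\big(1+c_{ji}m(y_i)\big).\tag{7}$$
A *random code* has independent uniform words.

**Lemma 8.** *From a channel of dimension $d$ and sensitivity $D>0$, one can build a channel of dimension at most $289d/D$ and sensitivity at least $b\sqrt D$, where $b=10^{-8}$.*

*Proof.* Let $L=\lceil288/D\rceil\le289/D$. For independent copies $(B_i,Y_i,Y_i')$ of $(B,Y,Y')$, put
$$S=\sum_{i=1}^L\log(1+B_im(Y_i)),\qquad S'=\sum_{i=1}^L\log(1+B_im(Y'_i)).$$
The summands of $S'-S$ are symmetric, bounded by $\log3$, and have variance at least $4D/9$. So $V=\mathbb E(S'-S)^2\ge128$ and
$$\mathbb E(S'-S)^4\le3V^2+V\log^23\le4V^2.$$
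The Paley–Zygmund inequality and symmetry give $\Pr(S'-S\ge8)\ge1/32$.

Since $\mathbb Ee^{-S}=1$, we have $\Pr(S\le-4)\le e^{-4}$. Chebyshev's inequality gives $\Pr(|S-\mathbb ES|>20\sqrt L)\le1/1200$. Thus, with probability at least $1/100$,
$$S'-S\ge8,\qquad S>-4,\qquad|S-\mathbb ES|\le20\sqrt L.$$
On this event, $\max(\lceil S\rceil,0)$ lies in $[S,S+4]$ and takes at most $42\sqrt L$ values. Hence some integer $a\ge0$ satisfies
$$\Pr(S\le a,\ S'\ge a+4)\ge\frac1{4200\sqrt L}.\tag{8}$$

Take a random code of size $N=\lceil e^a\rceil$, and define the new channel by
$$\mu'_+=\tfrac34\mu_{\mathcal C}+\tfrac14\bar\mu,\qquad\mu'_-=\tfrac14\mu_{\mathcal C}+\tfrac34\bar\mu.$$
Then $m'=(\Lambda-1)/(2(\Lambda+1))$, so $|m'|\le\frac12$.

With probability $\frac12$, the input is drawn from $\mu_{\mathcal C}$. When averaging over the code, we may assume that the word used is $c_1=(B_i)$. Its contributions to $\Lambda(Y)$ and $\Lambda(Y')$ are $e^S/N$ and $e^{S'}/N$. Given $(c_1,Y,Y')$, the contribution of the other words to $\Lambda(Y)$ has mean at most 1. It is therefore at most 2 with probability at least $\frac12$.

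When this happens on the event in (8), we have $\Lambda(Y)\le3$ and $\Lambda(Y')\ge e^4/2>7$, so $m'(Y')-m'(Y)\ge\frac18$. The expected sensitivity is thus at least
$$\frac12\cdot\frac12\cdot\frac1{64}\cdot\frac1{4200\sqrt L}\ge b\sqrt D.$$
Some code does at least as well as the average. ∎

Define
$$\psi(x)=\tfrac12\big[(1+x)\log(1+x)+(1-x)\log(1-x)\big],\qquad I(m)=\int\psi(m)\,dP .$$
Then $I(m)=\mathbb E\log(1+Bm(Y))$ is the mutual information of the channel. The next lemma shows that a sensitive channel loses information under a small transport of its outputs.

**Lemma 9.** *If $D\ge D_*>0$, there is a function $\tilde m$ with $|\tilde m|\le\frac12$ and $\int\tilde m\,dP=0$ such that*
$$W\big(P_\pm,(1\pm\tilde m)P\big)\le\sqrt{8\eta/D_*},\qquad I(\tilde m)\le I(m)-D_*/32.$$

*Proof.* Put $\rho=\sqrt{D_*/(8\eta)}$, and minimize $\int(\log\cosh g-mg)\,dP$ over all $\rho$-Lipschitz $g$. Clipping $g$ at $\pm\operatorname{artanh}\frac12$ does not increase the integrand. By Arzelà–Ascoli and dominated convergence, there is a minimizer with $|g|\le\operatorname{artanh}\frac12$.

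Set $\tilde m=\tanh g$ and $w=m-\tilde m$. First-order optimality gives
$$\int wg_1\,dP\le\int wg\,dP\le1\quad\text{for every $\rho$-Lipschitz }g_1.$$
Constant functions $g_1$ show that $\int w\,dP=0$ and $\int wg\,dP\ge0$. General $g_1$ give $\|wP\|_W\le1/\rho$, which is the first claim.

Since $\psi'=\operatorname{artanh}$ and $\psi''\ge1$,
$$I(m)-I(\tilde m)\ge\int wg\,dP+\tfrac12\int w^2dP\ge\tfrac12\int w^2dP.$$
The function $\tilde m$ is $\rho$-Lipschitz. By (4) and the triangle inequality,
$$\sqrt{D_*}\le2\|w\|_{L^2(P)}+\rho\sqrt{2\eta}=2\|w\|_{L^2(P)}+\tfrac12\sqrt{D_*}.$$
Thus $\int w^2dP\ge D_*/16$. ∎

**Proof of Lemma 7.** Throughout, $\eta$ is sufficiently small, and all implied constants are absolute.

*Step 1: a sensitive channel.* Start in dimension one with $\mu_\pm(\{\pm1\})=\frac34$, so that $m(y)=\frac12\tanh y$. By (4), the sensitivity is $D_0\ge c\eta$ for an absolute $c>0$. Apply Lemma 8 until the sensitivity reaches $D_*=b^2/2$.

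Since $D_{j+1}/b^2\ge(D_j/b^2)^{1/2}$, this takes $O(\log\log(1/\eta))$ steps. Each step multiplies the ratio $d_j/D_j^2$ by at most $289/b^2$. The final channel therefore has dimension
$$d\le\eta^{-2}\log^{O(1)}(1/\eta).$$

*Step 2: coding between the two informations.* Take $\tilde m$ from Lemma 9. Put $\theta=D_*/128$ and $J=I(\tilde m)+2\theta$, so that $J\le I(m)-2\theta$. Draw a random code of length $L$ and size $N=\lceil e^{LJ}\rceil$. Define $\Lambda$ by (7), define $\tilde\Lambda$ likewise from $\tilde m$, and write $\bar P=P^{\otimes L}$.

Let $A$ be the set on which some product in (7) is at least $e^{L(J+\theta)}$. Each product has $\bar P$-mean one, so $\bar P(A)\le2e^{-L\theta}$. Hoeffding's inequality, applied to the logarithm of the product for the word used, gives $\mathbb E_{\mathcal C}(\Lambda\bar P)(A^c)\le e^{-L\theta^2}$. Therefore
$$\mathbb E_{\mathcal C}\big[1-\mathrm{TV}(\Lambda\bar P,\bar P)\big]\le3e^{-L\theta^2}.\tag{9}$$

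For fixed $y$, $\tilde\Lambda(y)$ is an average of $N$ independent products of mean one. Split each product according to whether it exceeds $e^{L(J-\theta)}$. The average of the lower parts has variance at most $e^{-L\theta}$. The mean of an upper part, integrated over $\bar P$, is the probability that $\sum_i\log(1+B_i\tilde m(\tilde Y_i))>L(I(\tilde m)+\theta)$, where $\tilde Y_i\sim(1+B_i\tilde m)P$. By Hoeffding's inequality this is at most $e^{-L\theta^2}$. Hence
$$\mathbb E_{\mathcal C}\int|\tilde\Lambda-1|\,d\bar P\le e^{-L\theta/2}+2e^{-L\theta^2}\le3e^{-L\theta^2}.$$
Also $\mathbb E_{\mathcal C}\int|y|^2(\tilde\Lambda+1)\,d\bar P=4Ld$. By Cauchy–Schwarz,
$$\mathbb E_{\mathcal C}W(\tilde\Lambda\bar P,\bar P)\le\mathbb E_{\mathcal C}\int|y|\,|\tilde\Lambda-1|\,d\bar P\le\sqrt{12Ld}\,e^{-L\theta^2/2}.\tag{10}$$

Choose $L=O(\log(1/\eta))$ so that the right sides of (9) and (10) are at most $\eta$. Fix a code for which the two quantities sum to at most $2\eta$. Coupling block by block gives $W(\Lambda\bar P,\tilde\Lambda\bar P)\le L\sqrt{8\eta/D_*}$.

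The measure $u=(\mu_{\mathcal C}-\bar\mu)/2$ lives on a cube of dimension $d'=Ld\le\eta^{-2}\log^{O(1)}(1/\eta)$. It satisfies
$$\|u\|\le1,\quad\|u\|_W\le\sqrt{d'},\quad\|u*\gamma_1\|\ge\tfrac34,\quad\|u*\gamma_1\|_W=O\big(\sqrt\eta\log(1/\eta)\big).$$

*Step 3: the window.* Put $h'=h/(H-h)$. Take $\eta=h'\log^K(1/h')$, with $K$ an absolute constant large enough that $h'\sqrt{d'}\le\frac14$. Pinsker's inequality gives $\|\gamma_{1+h'}-\gamma_1\|\le h'\sqrt{d'}$, so $\|u*\gamma_{1+h'}\|\ge\frac12$.

Now dilate $u$ by $\sqrt{H-h}$. The variances $1$ and $1+h'$ become $H-h$ and $H$, and all Wasserstein norms are multiplied by $\sqrt{H-h}$. This gives the four claims when $K_1$ is large enough. ∎

### B.3. Lower bound for every distribution of the variance

The adversary adds a signed mixture of Gaussian noises of its own. This reshapes the unknown law of $\tau$ into a Chebyshev profile, which rises steeply inside the window of Lemma 7.

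**Lemma 10.** *Let $\lambda$ exceed a sufficiently large absolute constant, and let $\tau\ge0$ satisfy $\mathbb E\tau\le1$. There are a dimension $d_0$ and an absolutely continuous signed measure $v$ on $\mathbb R^{d_0}$, of mass zero and finite first moment, such that*
$$\|v\|\le\exp\big(\lambda\log^{K_1+3}\lambda\big),\qquad\|v*\kappa_\tau\|-2\lambda\|v*\kappa_\tau\|_W\ge2.$$
*Here $\kappa_\tau$ is the law of $\sqrt\tau Z$, with $Z$ independent of $\tau$.*

*Proof.* Set
$$h=\lambda^{-2}(\log\lambda)^{-2K_1-2},\qquad n=\lceil6h^{-1/2}\log(1/h)\rceil,$$
$$H=4n,\qquad\beta=\sqrt h\,\big(2\log(1/h)\big)^{K_1}.$$
For large $\lambda$ we have $H\le1/h$, $\beta\le1/(24\lambda)$ and $4n\le\lambda\log^{K_1+3}\lambda$.

*Step 1: reshaping the variance.* Let $\mathrm{Ch}_n$ be the Chebyshev polynomial of the first kind, and put $q(z)=\mathrm{Ch}_n(2e^hz-1)$. Then $|q|\le1$ on $[0,e^{-h}]$. On $[e^{-h/2},1]$,
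$$q\ge\mathrm{Ch}_n(1+h)\ge\tfrac12(1+\sqrt{2h})^n\ge\tfrac12e^{n\sqrt h}\ge\tfrac12h^{-6}.$$
Write $zq(z)=\sum_{j=1}^{n+1}b_jz^j$. All roots of $q$ are positive, so
$$\sum_j|b_j|=|q(-1)|\le(4e^h+2)^n\le e^{2n}.$$

For $r\le H$, define
$$\omega_\infty(r)=\sum_{j=1}^{n+1}\frac{b_j}{\mathbb Ee^{-j\tau}}\,e^{j(r-H)},$$
and let $\omega_\infty(r)=0$ for $r>H$. Put $\omega=\omega_\infty\mathbf 1_{[0,H]}$. Jensen's inequality gives $\mathbb Ee^{-j\tau}\ge e^{-j}$. Therefore
$$\|\omega\|_1\le e^{4n},\qquad\|\omega-\omega_\infty\|_1\le e^{4n}e^{-H}=1.$$

Because $\tau\ge0$, for every $r\le H$ we have the exact identity
$$\mathbb E\,\omega_\infty(r-\tau)=e^{r-H}q(e^{r-H}).$$
Let $F(r)=\mathbb E\,\omega(r-\tau)$. Substituting $z=e^{r-H}$ and allowing for the truncation error gives
$$\int_0^{H-h}|F|\le2,\qquad\int_{H-h}^H|F|\ge\tfrac18h^{-5}-1\ge h^{-4}.\tag{11}$$

*Step 2: removing variances above $H$.* Let $u_0$ be given by Lemma 7 with parameters $(H,h)$. Then $\|u_0\|_W\le h^{-5/2}$, and $\|u_0*\gamma_r\|_W\le\beta$ for $r\ge H-h$.

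Let $u_1$ be given by Lemma 7 with parameters $(H,h_1)$. As $h_1\to0$, we have $\|u_1*\gamma_H\|_W\to0$. By (3), $\|u_1*\gamma_r\|\to0$ for each $r>H$. By dominated convergence we can fix $h_1$ so that
$$\beta\int_H^\infty|F(r)|\,\|u_1*\gamma_r\|\,dr\le1.\tag{12}$$
For $r\le H$, both $\|u_0*\gamma_r\|$ and $\|u_1*\gamma_r\|$ are at least $\frac12$. In particular,
$$A:=\int_{H-h}^H|F(r)|\,\|u_1*\gamma_r\|\,dr\ge\tfrac12h^{-4}.$$

*Step 3: the Wasserstein norm.* Append $N$ further coordinates, and let $\gamma_r^{(N)}$ be the Gaussian law on them. Set
$$v_r=(u_0*\gamma_r)\otimes(u_1*\gamma_r)\otimes\gamma_r^{(N)},\qquad v=\int_0^H\omega(r)\,v_r\,dr.$$
The measure $v$ is absolutely continuous, has mass zero and finite first moment, and satisfies $\|v\|\le e^{4n}$. Since $v_r*\gamma_{r'}=v_{r+r'}$,
$$f:=v*\kappa_\tau=\int_0^\infty F(r)\,v_r\,dr.$$
Split this integral at $H-h$ and $H$. By (2), (11) and (12), for every $N$,
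$$\|f\|_W\le2h^{-5/2}+\beta A+1\le2\beta A.$$
The last inequality uses $\beta A\ge\frac12h^{-7/2}$.

*Step 4: the total variation norm.* The appended coordinates reveal $r$, which prevents cancellation between different variances. To see this, push $f$ forward by the map that keeps the first two blocks and replaces the last block $y''$ by $|y''|^2/N$. By the law of large numbers and dominated convergence, the image converges weakly, as $N\to\infty$, to
$$F(r)\,\big[(u_0*\gamma_r)\otimes(u_1*\gamma_r)\big](dy)\,dr.$$
Total variation does not increase under push-forward and is weakly lower semicontinuous. Hence
$$\liminf_{N\to\infty}\|f\|\ge\int_0^\infty|F(r)|\,\|u_0*\gamma_r\|\,\|u_1*\gamma_r\|\,dr\ge A/2.$$
Fix $N$ with $\|f\|\ge A/3$. Then
$$\|f\|-2\lambda\|f\|_W\ge A/3-4\lambda\beta A\ge A/6\ge2.\qquad∎$$

### B.4. Lower bound for every noise layer

The following lemma is a form of the projection theorem of Diaconis & Freedman (1984) and Dümbgen & Del Conte-Zerial (2013).

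**Lemma 11.** *Let $\xi_i\in\mathbb R^{d_i}$, with $d_i\to\infty$ and $\mathbb E|\xi_i|^2\le d_i$. There is a variable $\tau\ge0$ with $\mathbb E\tau\le1$ such that the following holds for every $d_0$. Along a subsequence, there are $d_0\times d_i$ matrices $\Pi_i$ with orthonormal rows for which the law of $\Pi_i\xi_i$ converges to $\kappa_\tau$ in $W$.*

*Proof.* Let $\zeta_i$ be the projection of $\xi_i$ onto eigenvectors for the $n_i=\lceil d_i/2\rceil$ smallest eigenvalues of $\mathbb E\xi_i\xi_i^\top$. These eigenvalues are at most 2, and their average is at most 1. Along a subsequence, $|\zeta_i|^2/n_i$ converges in law to some $\tau$ with $\mathbb E\tau\le1$. For an independent copy $\zeta_i'$,
$$\mathbb E\langle\zeta_i,\zeta_i'\rangle^2/n_i^2\le4/n_i\to0.$$

Let $G_i$ be a $d_0\times n_i$ matrix with independent $\mathcal N(0,1/n_i)$ entries. Let $\varphi_i$ be the characteristic function of $G_i\zeta_i$ given $G_i$, and put $\varphi(x)=\mathbb Ee^{-\tau|x|^2/2}$. Then
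$$\mathbb E\varphi_i(x)=\mathbb Ee^{-|x|^2|\zeta_i|^2/(2n_i)}\to\varphi(x),$$
$$\mathbb E|\varphi_i(x)|^2=\mathbb Ee^{-|x|^2|\zeta_i-\zeta_i'|^2/(2n_i)}\to\varphi(x)^2.$$
So $\mathbb E\int|\varphi_i-\varphi|^2d\gamma_1\to0$. Also $G_iG_i^\top\to I$ in probability.

Along a further subsequence, we can therefore fix matrices with $G_iG_i^\top\to I$ and $\varphi_i\to\varphi$ almost everywhere. The second moments $\mathbb E|G_i\zeta_i|^2\le2\operatorname{tr}G_iG_i^\top$ are bounded. It follows that the laws of $G_i\zeta_i$ converge to $\kappa_\tau$ weakly and in $W$. Take $\Pi_i$ to be $(G_iG_i^\top)^{-1/2}G_i$ composed with the first projection. ∎

**Proof of Theorem 4.** By scaling, assume $\sigma=1$. Take $K_0\ge K_1+3$ large enough for Lemma 10. Suppose that there are layers $\kappa_i$ of level at most one, in dimensions $d_i\to\infty$, such that
$$\mathrm{TV}(\mu*\kappa_i,\nu*\kappa_i)\le\exp(-\lambda\log^{K_0}\lambda)+\lambda W(\mu*\kappa_i,\nu*\kappa_i)\tag{13}$$
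for all $\mu,\nu$.

Take $\tau$ from Lemma 11, then $d_0$ and $v$ from Lemma 10, and then the matrices $\Pi_i$. Let $\kappa_i'$ be the law of $\Pi_i\xi_i$, where $\xi_i\sim\kappa_i$. By (2), $\|v*(\kappa_i'-\kappa_\tau)\|_W\to0$. Since translation is continuous in $L^1$, also $\|v*(\kappa_i'-\kappa_\tau)\|\to0$. Fix $i$ with
$$\|v*\kappa_i'\|-2\lambda\|v*\kappa_i'\|_W>1.$$

Choose orthonormal coordinates in which $\xi_i=(\xi',\xi'')$ and $\xi'=\Pi_i\xi_i$. Put $\tilde v=v\otimes\gamma_r$. Then
$$\tilde v*\kappa_i-(v*\kappa_i')\otimes\gamma_r=\mathbb E\big[v(\cdot-\xi')\otimes(\gamma_r(\cdot-\xi'')-\gamma_r)\big].$$
By (2), the two norms of the right side are at most $\|v\|\epsilon_r$ and $\|v\|_W\epsilon_r$, where
$$\epsilon_r=\mathbb E\|\gamma_r(\cdot-\xi'')-\gamma_r\|\to0\quad\text{as }r\to\infty.$$
Thus $\|\tilde v*\kappa_i\|-2\lambda\|\tilde v*\kappa_i\|_W>1$ for large $r$.

Let $\mu,\nu$ be the positive and negative parts of $\tilde v$, normalized to be probability measures. Then $\mu-\nu=2\tilde v/\|v\|$, so
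$$\mathrm{TV}(\mu*\kappa_i,\nu*\kappa_i)-\lambda W(\mu*\kappa_i,\nu*\kappa_i)>\frac1{\|v\|}\ge\exp(-\lambda\log^{K_0}\lambda).$$
This contradicts (13). Hence, in all sufficiently large dimensions, every layer $\kappa$ of level at most one admits a pair $\mu,\nu$ violating (13).

For such a pair, take $\mathbb P^s=\mu*\kappa$, $\mathbb P^t=\nu*\kappa$, $T=\mathrm{id}$ and $\ell(y,\pi)=1-\pi_y$. Let $A$ attain the total variation distance. Let both supervisors assign label 2 exactly on $A$, and let the hypothesis always predict label 1. Alternatively, let every label be 1, and let the hypothesis predict 2 exactly on $A$. In either case $\mathrm{LS}=0$ and $\Delta R=\mathrm{TV}(\mathbb P^s,\mathbb P^\#)$. ∎

**Proof of Corollary 5.** For $\delta\le e^{-3}$, apply Theorem 2 ii) with $n=\lceil\log(1/\delta)\rceil$. The two terms after the label shift sum to $O(\delta\log(1/\delta)\log\log(1/\delta))$. For larger $\delta$, use (5) and $\mathrm{TV}\le1\le e^3\delta$. So every $\alpha>1$ is admissible.

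Suppose that $\alpha<1$ is admissible with constant $K$. Scale to $\sigma=1$, take $\lambda$ large, and consider any problem passing through $\kappa_d$ with $M=1$, $\mathrm{LS}=0$ and $\delta>0$. If $K\log^\alpha(e+1/\delta)\le\lambda$, then $\Delta R\le\lambda\delta$. Otherwise $\delta\le2\exp(-(\lambda/K)^{1/\alpha})$, and since $1/\alpha>1$,
$$\Delta R\le K\delta\log^\alpha(e+1/\delta)\le\sqrt\delta\le\exp(-\lambda\log^{K_0}\lambda).$$
If $\delta=0$, then $\Delta R=0$ by (5). Thus $\Delta R\le\exp(-\lambda\log^{K_0}\lambda)+\lambda\delta$ in every dimension, which contradicts Theorem 4. ∎
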